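# Fragility of common learning under a common prior: The length of the medium run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two individuals with a common prior observe finitely valued private signals. In each state, with probability at least $1-\varepsilon$, the joint signal distribution lies within $\lambda$ of a benchmark that has full support and lets each individual identify the state. For small $\lambda$ and $\varepsilon$, their beliefs are close with high probability at every late date. We first show that, for any $q\in(1/2,1)$, there is such a model in which, from some date on, their agreement is not common $q$-belief after any history. We then prove a matching lower bound on that date. For fixed $q$, the earliest possible date is of order $\lambda^{-2}\log^2(1/\varepsilon)$ if the smaller signal set has two elements, $\lambda^{-2}\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$ if it has three, and $\lambda^{-2}\log(1/\varepsilon)$ if it has four or more.

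**Keywords.** Bayesian learning, common learning, common prior, contagion.

**JEL classification.** C11, C72, D83.

## 1. Introduction

### 1.1 *Motivation*

Long experience is often expected to bring people to the same view of the world, and to make that view commonly known. Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, show that the first expectation is fragile. Two Bayesians who are slightly unsure how to interpret a stream of public signals may each expect to learn the truth while expecting the other to fail. ACY also show that agreement survives in a medium run, which becomes arbitrarily long as the uncertainty vanishes.

These results leave two questions. First, the disagreement requires different subjective models of the signals (ACY, footnote 16). Does any fragility remain when the individuals share their entire prior? Second, the medium-run theorem (ACY, Theorem 5) gives no rate. How many observations does it take for a small doubt to matter?

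With a common prior and public signals, posteriors coincide, so the first question calls for private signals. In that setting we answer both questions. Agreement is robust, but approximate common knowledge of agreement can disappear completely. We determine, up to a constant factor, the earliest date at which this can happen.

### 1.2 *Formulation*

Start from a standard model, in which the joint distribution of the two signals is known in each state. Suppose that it has full support and that each individual's own signals identify the state. Now let the distribution be uncertain: with probability at least $1-\varepsilon$ it is within $\lambda$ of the standard one, and otherwise it is unrestricted.

Fix a confidence level $q\in(1/2,1)$, and let $L$ be the size of the smaller signal set. For small $\lambda$ and $\varepsilon$, the critical date has the following order.

| Signal values | Critical date |
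|---|---|
| $L=2$ | $\lambda^{-2}\log^2(1/\varepsilon)$ |
| $L=3$ | $\lambda^{-2}\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2$ |
| $L\ge4$ | $\lambda^{-2}\log(1/\varepsilon)$ |

After an initial learning period, and until a small multiple of this date, the true state is common $q$-belief with high probability under *every* perturbation. Under a suitable perturbation, at all dates beyond a large multiple of it, there is *no history* at which even rough agreement is common $q$-belief. Our theorems also give the dependence on $q$ and cover more than two individuals.

The three rates have a geometric source. We show that every failure of common belief requires a sequence of about $\log(1/\varepsilon)$ signal distributions in which terms $u$ places apart are at distance at least of order $\sqrt{u/n}$, where $n$ is the sample size. Conversely, such sequences suffice to construct a failure. The critical date is the one at which they first fit into a ball of radius $\lambda$ in dimension $L-1$.

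### 1.3 *Interpretation*

More data can destroy common belief while both individuals remain almost sure of the truth. In a small sample, nearby signal distributions are indistinguishable. In a large sample, each individual learns which one generated her own signals, and this tells her something about the other's. Doubt can then pass from an improbable distribution to more probable ones.

The lower bound limits how far this fragility can be pushed. It requires no smoothness, monotonicity, or tail condition on the perturbation.

### 1.4 *A brief literature review*

Cripps, Ely, Mailath, and Samuelson (2008), henceforth CEMS, prove that individual learning implies common learning with finitely many states and signal values and known, independent and identically distributed (i.i.d.) signal profiles. Frick, Iijima, and Ishii (2023) determine its speed. Our model places the uncertainty of ACY in the environment of CEMS.

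The closest result on imperfect identification is Cripps (2024). With finitely many parameters and a full-support condition, he shows that what is commonly learned is the finest common coarsening of the individuals' identification partitions. That result fixes the model and requires common $q$-belief eventually for every $q<1$. Ours concerns a given $q$ and the date of failure, uniformly over a neighborhood of a standard model.

Common learning can also fail with infinitely many signal values (CEMS), communication (Steiner and Stewart 2011), or serial dependence (Cripps et al. 2013). Rospuskova, Tamuz, and Zhang (2026) show that its network analogue holds on a two-dimensional grid and fails on a line. Dimension there refers to the network and helps coordination. Here it refers to the set of signal distributions and hastens failure.

The contagion in our construction is that of Rubinstein (1989) and Carlsson and van Damme (1993). In light of their work, eventual failure is to be expected. Our contribution is to find how early failure can occur and to prove that no perturbation is faster. Kajii and Morris (1997) bound contagion in arbitrary two-person common-prior models when $q<1/2$. Our bound applies when $q>1/2$ and exploits the sampling structure through hypercontractivity (Ahlswede and Gács 1976).

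The geometric problem is a discrete relative of the work of Whitney (1935) and Besicovitch and Schoenberg (1961) on very flat nonconstant functions on arcs. Our recursive placement of points is in that tradition. We do not know a reference for the matching planar lower bound, and we prove it in full.

Section 2 presents the model and Section 3 an example. Section 4 states the results, Section 5 applies them to a game, and Section 6 concludes. Appendix A treats the geometry, and Appendix B contains the remaining proofs.

## 2. Model

There are two individuals, $i\in\{1,2\}$, and $j$ denotes the individual other than $i$. The state $\theta$ belongs to a set $\Theta$ with $K\ge2$ elements and has prior probability $\pi_\theta>0$. Individual $i$ has a finite signal set $\Sigma^i$ with $L_i\ge2$ elements. Let $L=\min\{L_1,L_2\}$.

Given $\theta$, nature draws $p\in\Delta(\Sigma^1\times\Sigma^2)$ from a distribution $F_\theta$. Signal pairs are then i.i.d. with distribution $p$, and each individual sees her own coordinate. The individuals share $\pi$ and the *model* $F=(F_\theta)$. We write $\Pr$ for the resulting common prior.

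At date $n\ge1$, individual $i$ has a history $h^i\in(\Sigma^i)^n$, an empirical frequency $\rho^i\in\Delta(\Sigma^i)$, and a posterior $\phi^i_n\in\Delta(\Theta)$. We write $p^i$ for the marginal of $p$ on $\Sigma^i$ and $\|\cdot\|$ for the $\ell^1$ norm.

Fix a *standard model* $(\hat p_\theta)_{\theta\in\Theta}$. The following assumption is maintained throughout.

**Assumption 1 (Standard model).** *Every $\hat p_\theta$ has full support, and $\hat p^i_\theta\ne\hat p^i_{\theta'}$ for each $i$ and all $\theta\neq\theta'$.*

The two signals may be correlated. The perturbations we consider are
$$\mathcal M(\lambda,\varepsilon)=\{F:\ F_\theta(\|p-\hat p_\theta\|\le\lambda)\ge1-\varepsilon\text{ for all }\theta\}.$$
A sequence of models converges weakly to the standard model, as in ACY, exactly when its terms belong to such classes with $\lambda,\varepsilon\to0$.

**Definition 1.** An event $E$ is *$q$-evident* at date $n$ if $\Pr(E\mid h^i)\ge q$ throughout $E$ for each $i$. The event $\mathcal C^q_n(G)$ that $G$ is *common $q$-belief* is the union of the $q$-evident events throughout which each individual assigns probability at least $q$ to $G$.

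This is the formulation of Monderer and Samet (1989). Fix a tolerance $z\in[1/2,1)$ and define the event of *rough agreement* by
$$G_n=\{\|\phi^1_n-\phi^2_n\|_\infty\le z\}.$$
For $z$ near 1, it excludes only almost complete polarization. If both individuals assign probability at least $q>1/2$ to one state, then $G_n$ holds. Hence $\mathcal C^q_n(\theta)\subseteq\mathcal C^q_n(G_n)$.

Fix also $q_0\in(1/2,1)$. Positive constants $c,C,\bar c,\dots$ depend only on the standard model, $\pi$, $z$, and $q_0$. The values of $c$ and $C$ may change between occurrences. Put
$$k=\log\frac1\varepsilon,\qquad Q=\log\frac2{1-q}.$$

**Assumption 2 (Small uncertainty).** *We have $0<\lambda\le\bar c$, $q_0\le q<1$, and $Q\le\bar c\,k$, where $\bar c\in(0,1)$ is a sufficiently small constant.*

For fixed $q$, this just requires $\lambda$ and $\varepsilon$ to be small. It also allows $1-q$ to be a small power of $\varepsilon$. Define the *critical date*
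$$N=\frac{Q}{\lambda^2}\,\Psi_L\!\left(\frac kQ\right),\qquad
\Psi_L(x)=\begin{cases}x^2&L=2\\ x\log^2(1+x)&L=3\\ x&L\ge4.\end{cases}\tag{1}$$

## 3. A binary example

This section is informal and is not used in the proofs.

### 3.1 *Contagion with infinitely many observations*

Let $\Theta=\{A,B\}$, and let signals be binary and independent across individuals given $p$. In the standard model, the high signal has probability $3/4$ in state $A$ and $1/4$ in state $B$.

Perturb state $A$ as follows. Set $x_0=1/4$ and $x_a=3/4+a\lambda/(4J)$ for $a=1,\dots,J$. Nature picks a link $a\in\{1,\dots,J\}$ with probability proportional to $2^a$. Of the two frequencies $x_{a-1}$ and $x_a$, individual 1 receives the one with the odd index and individual 2 the other. Only the first link is far from the standard model. Its probability is below $\varepsilon$ when $J$ is about $\log_2(1/\varepsilon)$.

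Suppose each individual has learned her own frequency. Individual 2 at $x_0$ is nearly sure of $B$. Individual 1 at $x_1$ is sure of $A$, but assigns probability $1/3$ to the other being at $x_0$. Likewise, an individual at $x_a$ assigns probability at least $1/3$ to the other being at $x_{a-1}$. For $q>2/3$, agreement is therefore never common $q$-belief in state $A$.

### 3.2 *Finitely many observations*

Adjacent frequencies differ by about $\lambda/J$. Distinguishing them takes about $J^2/\lambda^2$ observations, which is the rate for $L=2$.

Distant frequencies are farther apart than necessary. Two frequencies $u$ steps apart have prior odds of about $2^u$. The data overcome those odds once $n$ times their squared distance is of order $u$. Distances thus need to grow only like $\sqrt u$. On a line this slack is of no use, because $J$ separated points already require length of order $J$. With more signal values, the sequence can be folded.

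## 4. Fragility of common learning: Main results

We first record that individual learning, and hence agreement, is robust uniformly over late dates.

**Theorem 1 (Robustness of agreement).** *Under Assumptions 1 and 2, for all $F\in\mathcal M(\lambda,\varepsilon)$, $n$, $i$, $\theta$, and $\eta\in(0,1)$,*
$$\Pr(\phi^i_n(\theta)<1-\eta\mid\theta)\le C(\varepsilon+e^{-cn})/\eta .$$

Any substantial failure must therefore come from higher-order beliefs.

### 4.1 *Collapse of common belief*

**Theorem 2 (Collapse).** *Under Assumptions 1 and 2, there is a model $F\in\mathcal M(\lambda,\varepsilon)$ such that*
$$\mathcal C^q_n(G_n)=\varnothing\qquad\text{for every }n\ge CN.$$
*In this model, conditional on each state, each $p^i$ has a continuous and strictly positive density on $\Delta(\Sigma^i)$.*

The model depends on $\lambda$, $\varepsilon$, and $q$, but one model serves for all later dates and all histories. The density clause says that each individual's own learning problem satisfies the full-support assumption of ACY.

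The threshold $1/2$ for $q$ cannot be lowered. For $q<1/2$, the critical path result of Kajii and Morris (1997) implies that, in a finite two-person common-prior space, an event of probability $1-\delta$ is common $q$-belief with probability at least $1-C_q\delta$. Here $C_q$ depends only on $q$. Theorem 1 lets us apply this to $G_n$ at every late date.

### 4.2 *Robustness of common belief in the medium run*

The next theorem shows that the date in Theorem 2 can be improved by at most a constant factor.

**Theorem 3 (Lower bound).** *Under Assumptions 1 and 2, let $F\in\mathcal M(\lambda,\varepsilon)$ and $CQ\le n\le cN$. For each $\theta$, there is a $q$-evident event $E$ on which the state is $\theta$ and such that*
$$\Pr(\mathcal C^q_n(\theta)\mid\theta)\ \ge\ \Pr(E\mid\theta)\ \ge\ 1-\sqrt\varepsilon-e^{-cn}.$$

The proof follows the set of histories reached by contagion as its probability grows. Because the signals are imperfectly correlated, sampling noise alone cannot sustain that growth. At each stage, a substantial share of the set must come from distributions $p$ under which the set is fairly likely. The set is then also fairly likely under nearby distributions, which must therefore carry little prior weight. Further growth requires distributions farther away. This produces a sequence with the square-root separation described in Section 3.2.

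**Remark 1.** Both kinds of uncertainty are needed. Suppose each $F_\theta$ has an atom of mass at least $1-\varepsilon$ at $\hat p_\theta$. Then Theorem 3 applies with arbitrarily small $\lambda$, so its conclusion holds for all $n\ge CQ$. The same is true, by letting $\varepsilon\to0$, if each $F_\theta$ is supported within $\lambda$ of $\hat p_\theta$.

**Remark 2.** Formula (1) also describes how quickly worst-case confidence erodes. For $L=2$ we have $N=k^2/(Q\lambda^2)$, so the guaranteed value of $Q$ declines in proportion to $1/n$. For $L\ge4$, $N$ does not depend on $q$. The guarantee falls from $q=1-2\varepsilon^{\bar c}$ to below $q_0$ while the sample size grows by a constant factor.

### 4.3 *Many individuals*

The model and definitions extend to $I$ individuals. Let $G_n$ require every pair of posteriors to be within $z$.

**Theorem 4 (Many individuals).** *Under Assumptions 1 and 2 for $I\ge2$ individuals, Theorems 1–3 hold with $L$ equal to the second largest of $L_1,\dots,L_I$, counted with multiplicity.*

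Thus one individual with a rich signal set does not change the order of the critical date, whereas two can.

## 5. A model of coordination

Consider the investment game of CEMS, played once at date $n$ by two individuals. Each either waits, receiving 0, or names a state. Naming $\theta$ pays 1 if the state is $\theta$ and the other also names $\theta$. Otherwise it pays $-q/(1-q)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $F\in\mathcal M(\lambda,\varepsilon)$ and $CQ\le n\le cN$, there is an equilibrium in which both individuals name the true state with probability at least $1-\sqrt\varepsilon-e^{-cn}$.*

*(ii) In the model of Theorem 2, for every $n\ge CN$, the unique equilibrium has both individuals wait after every history.*

In that model, the best equilibrium payoff rises to nearly 1 and later falls permanently to 0. In the standard model it converges to 1.

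## 6. Concluding remarks

With private signals, a common prior removes the disagreement found by ACY but leaves common learning fragile. The order of the medium run depends on whether the smaller signal set has two, three, or at least four elements.

We have not determined the leading constants. We also assume that the standard model has full support, which excludes signals with a public component. The lower bound uses this assumption through hypercontractivity.

## Appendix A: Sequences with square-root separation

Write $|\cdot|$ for the Euclidean norm. Call $x_1,\dots,x_m\in\mathbb R^d$ a *chain* if
$$|x_a-x_{a'}|^2\ge|a-a'|\quad\text{for all }a,a'.$$
Consecutive terms of a chain form a chain. Let $D_d(m)$ be the infimum of the diameters of chains of length $m$ in $\mathbb R^d$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $m\ge2$,*
$$c\,\Psi_{d+1}(m)\le D_d(m)^2\le C\,\Psi_{d+1}(m).$$

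**Proof.** *Upper bounds.* For $d=1$, take $x_a=a$.

For $d\in\{2,3\}$, we construct a chain of length $2^{dj}$ in a cube of side $S_j$, starting from one point and $S_0=0$. Place $2^d$ copies of the previous cube in the corners of a cube of side
$$S_j=2S_{j-1}+2^{dj/2},$$
and list the copies one after another. Points in different copies have squared distance at least $2^{dj}$, so the result is a chain. The recursion gives $S_j=j2^j$ for $d=2$ and $S_j\le4\cdot2^{3j/2}$ for $d=3$. Initial segments cover all other lengths. The case $d>3$ follows from $d=3$.

*Lower bounds for $d\ne2$.* Every chain has $|x_1-x_m|\ge\sqrt{m-1}$, which settles $d\ge3$. On the line, $m$ points at mutual distance at least 1 have diameter at least $m-1$.

*Lower bound for $d=2$.* Define $g_j\ge0$ by letting $4^jg_j^2$ be the infimum, over chains of length $4^j$, of the area of the chain's $2^j$-neighborhood. Thus $g_0=\sqrt\pi$. We claim that
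$$\sum_{i=0}^{j-1}g_i\le364\,g_j^2\qquad(j\ge1).\tag{2}$$

Fix a chain of length $4^j$. Let $\delta(y)$ be the distance from $y$ to the chain, and put
$$U(y)=\min_a\{a+2|y-x_a|^2\}.$$
The chain condition gives $a'\ge a-2|y-x_a|^2-2|y-x_{a'}|^2$ for all $a,a'$. Consequently,
$$|U(y)-a|\le2|y-x_a|^2\quad\text{for all }a\text{ and }y.\tag{3}$$
Suppose that $a$ attains the minimum defining $U(y)$ and that $x_{a'}$ is a point of the chain nearest to $y$. With $t=|y-x_a|$ and $\delta=\delta(y)$,
$$2t^2-2\delta^2\le a'-a\le(t+\delta)^2 .$$
Hence $t\le3\delta$. The locally Lipschitz function $U$ therefore satisfies
$$|\nabla U|\le12\,\delta\quad\text{almost everywhere.}\tag{4}$$

Fix $0\le i<j$ and put $r=2^i$. Divide the indices into $4^j/r^2$ consecutive blocks of length $r^2$. For a block $B$, let $\chi_B:\mathbb R\to[0,1]$ equal 1 within distance $2r^2$ of the interval spanned by $B$, vanish at distance $3r^2$ or more, and be linear in between. Every real number belongs to at most seven of the supports of these functions. Let $\psi$ equal 1 on $[0,r]$, vanish on $[2r,\infty)$, and be linear in between. Set
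$$f_B(y)=\chi_B(U(y))\,\psi(\delta(y)).$$

By (3), $f_B=1$ on the $r$-neighborhood of $\{x_a:a\in B\}$. Since that block is a chain of length $4^i$, we have $\int f_B^2\ge r^2g_i^2$. By (4), almost everywhere,
$$|\nabla f_B|\le\frac{13\,\delta}{r^2}\,\mathbf 1\{\delta\le2r\}\,\mathbf 1\{U\in\operatorname{supp}\chi_B\}.$$
Here we used that the derivative of $\psi$ contributes $1/r$, and does so only where $\delta\ge r$.

The planar Sobolev inequality gives $(\int f^2)^{1/2}\le\int|\nabla f|$ for every compactly supported Lipschitz $f$. Apply it to each $f_B$, sum over the blocks, and multiply by $r$:
$$4^jg_i\le91\int_{\{\delta\le2^{i+1}\}}\frac{\delta(y)}{2^i}\,dy .$$
Pointwise, $\sum_{i<j}2^{-i}\delta\,\mathbf 1\{\delta\le2^{i+1}\}\le4\cdot\mathbf 1\{\delta\le2^j\}$. Summing over $i$ and taking the infimum over chains proves (2).

Let $c_*=1/1456$. If $g_i\ge c_*(i+1)$ for all $i<j$, then (2) gives
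$$g_j^2\ge\frac{c_*\,j(j+1)}{728}\ge c_*^2(j+1)^2.$$
By induction, $g_j\ge c_*(j+1)$ for all $j$.

Finally, take a chain of length $m\ge2$ and diameter $D$, with $4^j\le m<4^{j+1}$. Since $D\ge\sqrt{m-1}\ge2^{j-1}$, its $2^j$-neighborhood lies in a disk of radius $3D$. Thus $9\pi D^2\ge c_*^2\,4^j(j+1)^2$, as required. ∎

## Appendix B: Proofs

Let $2b$ be the smallest entry of any $\hat p_\theta$, and let $8r_0=\min_{i,\theta\ne\theta'}\|\hat p^i_\theta-\hat p^i_{\theta'}\|$. We take $\bar c\le\min\{b,r_0\}$. Every distribution within $\lambda$ of some $\hat p_\theta$ then has all entries at least $b$. Assumption 2 also gives $k\ge Q>\log4$.

The function $\Psi_L$ is increasing and satisfies
$$\Psi_L(ux)\le u^3\Psi_L(x)\ \ (u\ge1,\ x>0),\qquad\Psi_L(x)\ge x/3\ \ (x\ge1).\tag{5}$$

Let $H_\theta$ be the event that the state is $\theta$ and $\|p-\hat p_\theta\|\le\lambda$.

**Lemma 1.** *There are constants $c_1,C_1$ with the following property. For $\eta\in(0,1)$, let $Z^i=\{h^i:\Pr(H_\theta\mid h^i)<1-\eta\}$. Then*
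$$\Pr(h^i\in Z^i\mid H_\theta)\le C_1\varepsilon_n/\eta,\qquad\text{where }\varepsilon_n=\varepsilon+e^{-c_1n}.$$

**Proof.** Let $T=\{\|\rho^i-\hat p^i_\theta\|\le2r_0\}$. On $H_\theta\cap T^c$, and on $H_{\theta'}\cap T$ for $\theta'\ne\theta$, we have $\|\rho^i-p^i\|>r_0$. By Hoeffding's inequality, this has probability at most $Ce^{-c_1n}$. The complement of $\bigcup_{\theta'}H_{\theta'}$ has probability at most $\varepsilon$. Thus both $\Pr(H_\theta\cap T^c)$ and $\Pr(H_\theta^c\cap T)$ are at most $C\varepsilon_n$.

By the definition of $Z^i$, we have $\Pr(Z^i\cap T)\le\Pr(H_\theta^c\cap T)/\eta$. Hence $\Pr(Z^i\cap H_\theta)\le C\varepsilon_n/\eta$. Divide by $\Pr(H_\theta)\ge\pi_\theta/2$. ∎

**Proof of Theorem 1.** Outside $Z^i$ we have $\phi^i_n(\theta)\ge1-\eta$. Apply Lemma 1 and $\Pr(H_\theta^c\mid\theta)\le\varepsilon$. ∎

**Proof of Theorem 2.** Fix $\delta>0$ with $4\delta<1-z$ and $1-4\delta>2(1-q_0)$. In particular, $\delta<1/8$. Define $\beta$ by
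$$1+\beta=\frac{1-4\delta}{1-q}.$$
Then $\beta$ is bounded below by a constant greater than 1, and $e^Q/8\le\beta\le e^Q$. Therefore $cQ\le\log\beta\le Q$.

Let $J$ be the smallest even integer with $\beta^{J-1}\ge2/\varepsilon$, so that $k/Q\le J\le Ck/Q$. Let $w_1,\dots,w_J$ be probabilities with $w_a$ proportional to $\beta^a$. Then
$$w_1\le w_1/w_J\le\varepsilon/2 .$$

*Step 1: The model.* A *node* is a pair $(\theta,a)$ with $1\le a\le J$. It belongs to individual 1 if $a$ is odd and to individual 2 if $a$ is even. Fix a cyclic permutation $\theta\mapsto\theta^+$ of $\Theta$, with inverse $\theta\mapsto\theta^-$. We use $(\theta,0)$ as another name for the node $(\theta^+,J)$.

The zero-sum vectors in $\mathbb R^{\Sigma^i}$ form a space of dimension at least $L-1$. By Theorem 5 and equivalence of norms, it contains vectors $y^i_1,\dots,y^i_J$ of norm at most $\lambda/4$ such that
$$\|y^i_a-y^i_{a'}\|^2\ge\kappa^2(1+|a-a'|)\quad(a\ne a'),\qquad\kappa^2=c\lambda^2/\Psi_L(J).$$
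Taking $a=1$ and $a'=J$ shows that $\kappa^2J\le\lambda^2/4$.

Give a node $v=(\theta,a)$ of individual $i$ the *center* $x_v=\hat p^i_\theta+y^i_a$. Centers associated with different states are at least $8r_0-\lambda/2\ge\lambda/2$ apart. Thus any two distinct nodes $v=(\theta,a)$ and $v'=(\theta',a')$ of one individual satisfy
$$\|x_v-x_{v'}\|^2\ge\kappa^2(1+|a-a'|).\tag{6}$$

We will choose large constants $R_1,R_2,R_3\ge1$, in that order. Put
$$\tau^2=\frac{\kappa^2}{R_2Q},\qquad r=R_1\tau,$$
and consider any $n\ge R_3/\tau^2$. By (5), $R_3/\tau^2\le CN$. For a node $v$ of individual $i$, define the probability density
$$f_v(x)=c_v\exp(-\|x-x_v\|^2/\tau^2),\qquad x\in\Delta(\Sigma^i).$$

Given $\theta$, draw a *link* $a$ with probability $w_a$. One of the nodes $(\theta,a-1)$ and $(\theta,a)$ belongs to each individual. Call individual $i$'s node $V^i$. Draw $p^1$ and $p^2$ independently with densities $f_{V^1}$ and $f_{V^2}$. If $\|p^i-\hat p^i_\theta\|\le\lambda/2$ for both $i$, set
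$$p=\hat p_\theta+(p^1-\hat p^1_\theta)\otimes\hat p^2_\theta+\hat p^1_\theta\otimes(p^2-\hat p^2_\theta).$$
This is a probability distribution with marginals $p^1,p^2$, and it lies within $\lambda$ of $\hat p_\theta$. Otherwise set $p=p^1\otimes p^2$. This defines a model $F$ that does not depend on $n$ and has the required marginal densities.

We check that $F\in\mathcal M(\lambda,\varepsilon)$. Consider the probability density proportional to $e^{-\|y\|^2/\tau^2}$ on the whole zero-sum space. By rescaling the integral, it gives $\{\|y\|>t\}$ probability at most $2^{L_i/2}e^{-t^2/(2\tau^2)}$. The ball of radius $\lambda/4$ about $x_v$ in the affine hull of the simplex lies in the simplex, and $\lambda^2/\tau^2\ge4R_2k$. For large $R_2$, restricting to the simplex therefore retains at least half the mass. It follows that the constants $c_v$ of one individual agree within a factor of 2, and that
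$$\int_{\|x-x_v\|>t}f_v(x)\,dx\le2^{1+L_i/2}e^{-t^2/(2\tau^2)}.\tag{7}$$
For $t=\lambda/4$ and large $R_2$, this is at most $\varepsilon/4$. On every link $a\ge2$, both centers are within $\lambda/4$ of the marginals of $\hat p_\theta$. Since $w_1\le\varepsilon/2$, we obtain $F\in\mathcal M(\lambda,\varepsilon)$.

Choose $R_1$ so that the right side of (7) is at most $\delta/2$ at $t=r/4$. This choice does not depend on $R_2$.

*Step 2: Beliefs about one's own node.* Let $W_v=\Pr(V^i=v)$. For $v=(\theta,a)$,
$$W_v=\begin{cases}\pi_\theta(w_a+w_{a+1})&a<J\\ \pi_\theta w_J+\pi_{\theta^-}w_1&a=J.\end{cases}\tag{8}$$
Writing $\underline\pi=\min_\theta\pi_\theta$, we have $\underline\pi w_a\le W_v\le2\beta w_a$. By (6), $\beta\le e^Q$, and $Q\ge1$, the sum over the other nodes of the same individual satisfies
$$\sum_{v'\ne v}\frac{W_{v'}}{W_v}\,e^{-\|x_v-x_{v'}\|^2/(2\tau^2)}\le\frac{4K}{\underline\pi}\sum_{u\ge1}e^{-(R_2/2-1)u}=:\zeta .\tag{9}$$
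We can make $\zeta\le1$ as small as we wish by increasing $R_2$.

Fix any history $h^i$ and any node $v$ of individual $i$. Put $D=\|\rho^i-x_v\|$. We claim that
$$\Pr\big(\|p^i-\rho^i\|>\tfrac14\max\{D,r\}\ \big|\ h^i\big)\le\delta,\tag{10}$$
$$\Pr(V^i\ne v\mid h^i)\le\delta\qquad\text{if }D\le r.\tag{11}$$

Let $X$ have the Dirichlet distribution with parameters $(n\rho^i_\sigma+1)_{\sigma\in\Sigma^i}$, and let $Y=\|X-\rho^i\|$. The coordinate $X_\sigma$ is distributed as the $(n\rho^i_\sigma+1)$th smallest of $n+L_i-1$ independent uniform variables. Hoeffding's inequality thus bounds the probability of $|X_\sigma-\rho^i_\sigma|>t+L_i/n$ by $2e^{-2nt^2}$. Consequently,
$$\mathbb E\,e^{c_0nY^2}\le C_0$$
for constants $c_0,C_0$ that depend only on the signal sets.

The posterior density of $(V^i,p^i)$ at $(v',x)$ is proportional to $W_{v'}f_{v'}(x)$ times the density of $X$. Divide these weights by $W_vc_v$, and write $\xi(x)=\|x-x_v\|^2/\tau^2$. Node $v$ has weight $e^{-\xi(x)}$. By (9) and the inequality
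$$\|x-x_{v'}\|^2\ge\tfrac12\|x_v-x_{v'}\|^2-\|x-x_v\|^2,$$
the other nodes together have weight at most $2\zeta e^{\xi(x)}$.

If $R_3\ge4/c_0$, then $\xi(X)\le2D^2/\tau^2+c_0nY^2/2$. By Jensen's inequality, the normalizing constant of the posterior is at least
$$\mathbb Ee^{-\xi(X)}\ge1/\mathbb Ee^{\xi(X)}\ge e^{-2D^2/\tau^2}/C_0.$$
It follows that
$$\Pr(V^i\ne v\mid h^i)\le2\zeta C_0^2e^{4D^2/\tau^2},$$
$$\Pr(\|p^i-\rho^i\|>t\mid h^i)\le3C_0^2\exp(4D^2/\tau^2-c_0nt^2/2).$$
Choose $R_2$ so that $2\zeta C_0^2e^{4R_1^2}\le\delta$. This gives (11). In the second bound take $t=\max\{D,r\}/4$. Since $\max\{D,r\}\ge\tau$, for large $R_3$ the bound is at most $3C_0^2e^{4-c_0R_3/32}\le\delta$. This gives (10).

*Step 3: Beliefs about the other's frequency.* We use the prediction matrix of CEMS. Given $p$, let $M_p$ be the stochastic matrix of conditional probabilities of $j$'s signal given $i$'s. Then $p^j=p^iM_p$, so
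$$\|\rho^iM_p-p^j\|\le\|\rho^i-p^i\|.$$
Given $p$ and $h^i$, the signals of $j$ are independent, and $\rho^j$ has mean $\rho^iM_p$. Its expected distance from this mean is at most $L_j/\sqrt n$. For large $R_3$, that distance exceeds $r/4$ with probability at most $\delta/2$.

Given the state, the link, $p^i$, and $h^i$, the marginal $p^j$ still has density $f_{V^j}$, because the law of $h^i$ depends only on $p^i$. Our choice of $R_1$ therefore gives
$$\Pr\big(\|\rho^j-x_{V^j}\|\le r/2+\|\rho^i-p^i\|\ \big|\ \text{state},\text{link},p^i,h^i\big)\ge1-\delta.\tag{12}$$

*Step 4: Contagion along the links.* Say that a history of individual $i$ is *at* her node $v$ if $\|\rho^i-x_v\|\le r$.

Given $V^i$, the state and link are independent of $(p^i,h^i)$. Suppose $V^i=(\theta,a)$ and use (8). If $a<J$, the state is $\theta$, and the link is $a$ with probability $1/(1+\beta)$. If $a=J$, the state is $\theta$ and the link is $J$ with probability at least $1-\varepsilon/(2\underline\pi)$. For small $\bar c$, this is at least $1-\delta\ge1/(1+\beta)$.

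Combining these facts with (10)–(12), every history $h^i$ at $(\theta,a)$ satisfies
$$\phi^i_n(\theta)\ge1-2\delta,\tag{13}$$
$$\Pr\big(h^j\text{ is at }(\theta,a-1)\mid h^i\big)\ge\frac{(1-2\delta)(1-\delta)}{1+\beta}>1-q.\tag{14}$$

Let $E$ be a $q$-evident event throughout which both individuals assign probability at least $q$ to $G_n$. Let $T^i$ be the set of histories at which $i$ assigns probability at least $q$ to each of $E$ and $G_n$. Then $E\subseteq\{h^1\in T^1,\ h^2\in T^2\}$, so
$$\Pr(h^j\in T^j\mid h^i)\ge q\qquad\text{for }h^i\in T^i.\tag{15}$$

If individual 1 is at $(\theta,1)$ and individual 2 is at $(\theta,0)=(\theta^+,J)$, then by (13) their posteriors differ by at least $1-4\delta>z$. By (14), no history at $(\theta,1)$ belongs to $T^1$. Induction on $a$, using (14) and (15), shows that no history at any node belongs to $T^1$ or $T^2$.

*Step 5: The remaining histories.* Suppose that $T^1$ or $T^2$ is nonempty. Among their finitely many elements, choose a history $h^i$ whose frequency has the smallest distance $D$ to the centers of its owner. Step 4 gives $D>r$.

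Apply (10) with the nearest center, and then (12). With conditional probability at least $1-2\delta>1-q$, the frequency $\rho^j$ is within $r/2+D/4<D$ of one of $j$'s centers. By minimality, such a history is outside $T^j$. This contradicts (15). Hence both sets are empty, and so is $E$. ∎

For the lower bound, write $P_p$ for the law of $n$ independent draws from $p$.

**Lemma 2.** *There is $\gamma\in(0,1)$, depending only on $b$, with the following property. If all entries of $p$ are at least $b$, then for all $n$, $A\subseteq(\Sigma^1)^n$, and $B\subseteq(\Sigma^2)^n$,*
$$P_p(A\times B)^2\le P_p(A)^{1+\gamma}P_p(B).$$

**Proof.** This is a uniform version of an inequality of Ahlswede and Gács (1976). We derive it from the General Hypercontractivity Theorem (O'Donnell 2014, Chapter 10), which states the following. Consider a product of finite probability spaces, in each of which every outcome has probability at least $b$. Let $T_\varrho$ be the averaging operator that independently retains each coordinate with probability $\varrho$ and otherwise resamples it. If $u>2$ and $0\le\varrho\le(u-1)^{-1/2}b^{1/2-1/u}$, then
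$$\|T_\varrho f\|_{L^2}\le\|f\|_{L^{u/(u-1)}}.$$

The bound on $\varrho$ tends to 1 as $u\downarrow2$, so we may fix $u>2$ for which $\varrho=1-b$ is allowed. Write
$$p=(1-b)p'+b\,p^1\otimes p^2.$$
Here $p'$ is a probability distribution with the same marginals as $p$. By the Cauchy–Schwarz inequality,
$$P_p(A\times B)=\mathbb E_{p'}\big[(T_{1-b}\mathbf 1_A)(h^1)\,\mathbf 1_B(h^2)\big]\le P_p(A)^{1-1/u}P_p(B)^{1/2}.$$
Take $\gamma=1-2/u$. ∎

**Proof of Theorem 3.** Label the individuals so that $L_1=L$, and fix $\theta$. Put $\eta=(1-q)/2=e^{-Q}<1/4$. Let $\Lambda$ be the set of distributions within $\lambda$ of $\hat p_\theta$, and define
$$\mu=F_\theta(\,\cdot\mid\Lambda),\qquad P=\Pr(\,\cdot\mid H_\theta).$$
On histories, $P=\int P_p\,d\mu(p)$. Let $Z^i$ be as in Lemma 1, and put $\omega=C_1\varepsilon_n/\eta$, so that $P(Z^i)\le\omega$.

*Step 1: The contagion process.* For a set $B$ of $j$'s histories, define
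$$\Gamma^i(B)=Z^i\cup\{h^i:P(B\mid h^i)>\eta\}.$$
Set $A_0=\varnothing$, $B_t=\Gamma^2(A_t)$, and $A_{t+1}=\Gamma^1(B_t)$. Both sequences increase, so they stabilize at sets $A_\infty$ and $B_\infty$. The event
$$E=H_\theta\cap\{h^1\notin A_\infty,\ h^2\notin B_\infty\}$$
is $q$-evident, because on $E$ each individual assigns it probability at least $(1-\eta)^2\ge q$. It remains to bound the probability of its complement.

Let $m_t=P(A_t)$. Markov's inequality gives
$$P(B_t)\le\omega+m_t/\eta,\qquad m_{t+1}\le(2\omega+m_t)/\eta^2.\tag{16}$$

*Step 2: Distributions under which $A_t$ is likely.* Suppose $m_t\ge2\omega$. Every history in $A_t\setminus Z^1$ gives $B_t$ conditional $P$-probability greater than $\eta$. Hence $P(A_t\times B_t)\ge\eta m_t/2$, while (16) gives $P(B_t)\le2m_t/\eta$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\int P_p(A_t)^{1+\gamma}\,d\mu\ge\frac{P(A_t\times B_t)^2}{P(B_t)}\ge\frac{\eta^3m_t}8\ge2\eta^5m_t .$$
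Let $S_t=\{p\in\Lambda:P_p(A_t)\ge\eta^{5/\gamma}\}$. The part of the integral outside $S_t$ is at most $\eta^5m_t$. Therefore
$$\mu(S_t)\ge\eta^5m_t.\tag{17}$$

*Step 3: Neighborhoods of $S_t$ have little prior weight.* For $p,\tilde p\in\Lambda$, the Cauchy–Schwarz inequality applied to the likelihood ratio of $h^1$ gives
$$P_p(A_t)^2\le P_{\tilde p}(A_t)\Big(\sum_\sigma\frac{(p^1_\sigma)^2}{\tilde p^1_\sigma}\Big)^n\le P_{\tilde p}(A_t)\exp\big(n\|p^1-\tilde p^1\|^2/b\big).$$
For an integer $u\ge1$, let $S_t^u$ consist of those $\tilde p\in\Lambda$ for which $\|p^1-\tilde p^1\|^2\le bQu/n$ for some $p\in S_t$. On this set, $P_{\tilde p}(A_t)\ge\eta^{10/\gamma+u}$. Integrating yields
$$\mu(S^u_t)\le\eta^{-10/\gamma-u}\,m_t.\tag{18}$$

*Step 4: Extracting a chain.* Put $M=\eta^{-7-10/\gamma}$. Let $t_1$ be the first round with $m_t\ge2\omega$, and let $t_{a+1}$ be the first round with $m_t\ge Mm_{t_a}$. Continue as long as such rounds exist, obtaining $t_1<\dots<t_\ell$ for some finite $\ell\ge0$.

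By (16), $m_{t_1}\le4\omega/\eta^2$ and $m_{t_{a+1}}\le2Mm_{t_a}/\eta^2$. Since no further round is selected,
$$P(A_\infty)\le2\omega(2M/\eta^2)^\ell.$$
This also holds when $\ell=0$. Using (16) once more, we find a constant $C_2$ such that
$$\Pr(E^c\mid\theta)\le\varepsilon+P(A_\infty)+P(B_\infty)\le\varepsilon_n\,e^{C_2Q(\ell+1)}.\tag{19}$$

For each $a\le\ell$, inequalities (17) and (18) imply
$$\sum_{u=1}^{a-1}\mu(S^u_{t_{a-u}})\le m_{t_a}\sum_{u\ge1}\eta^{-10/\gamma-u}M^{-u}\le m_{t_a}\sum_{u\ge1}\eta^{6u}<\mu(S_{t_a}).$$
We can therefore choose an element of $S_{t_a}$ that lies in none of the sets $S^u_{t_{a-u}}$. Let $x_a$ be its first marginal. These points satisfy
$$\|x_a-x_{a'}\|^2\ge\frac{bQ}{n}\,|a-a'|,\qquad\|x_a-\hat p^1_\theta\|\le\lambda .$$
They lie in an affine space of dimension $L-1$. After rescaling, Theorem 5 shows that
$$\ell\le1\qquad\text{or}\qquad Q\,\Psi_L(\ell)\le C_3\,n\lambda^2.\tag{20}$$

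*Step 5: Conclusion.* We bound the two terms of $\varepsilon_n$ in (19) separately.

By (5) and (20), $Q(\ell+1)\le2Q+3C_3n\lambda^2$. If $\bar c$ is small and $n\ge8C_2Q/c_1$, then $C_2Q(\ell+1)\le c_1n/2$.

If also $n\le cN$, with $C_3c\le1$, then (1), (5), and (20) give $\ell\le\max\{1,(C_3c)^{1/3}k/Q\}$. Hence, for small $c$ and $\bar c$,
$$C_2Q(\ell+1)\le C_2\big(2\bar c+(C_3c)^{1/3}\big)k\le k/2 .$$

Substituting these two bounds in (19) gives $\Pr(E^c\mid\theta)\le\sqrt\varepsilon+e^{-c_1n/2}$. ∎

**Proof of Theorem 4.** Lemma 1 and the proof of Theorem 1 concern one individual at a time and are unchanged.

*Collapse.* Label as 1 and 2 two individuals with at least $L$ signal values each. Construct their nodes and marginals as in Theorem 2, with $\lambda/I$ in place of $\lambda$. For each $i\ge3$, draw $p^i$ independently given $\theta$, with density proportional to $\exp(-\|x-\hat p^i_\theta\|^2/\tau^2)$. If every $p^i$ is within $\lambda/I$ of $\hat p^i_\theta$, set
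$$p=\hat p_\theta+\sum_i(p^i-\hat p^i_\theta)\otimes\hat p^{-i}_\theta,$$
where $\hat p_\theta^{-i}$ is the joint marginal of the other individuals. Otherwise let $p$ be the product of the marginals.

For large $R_2$, (7) shows that this model belongs to $\mathcal M(\lambda,\varepsilon)$. Steps 2–5 apply to individuals 1 and 2 as before, since they hold for any coupling of the two marginals. Thus the rough agreement of these two is never common $q$-belief between them, and $\mathcal C^q_n(G_n)$ is empty.

*Lower bound.* Relabel so that individual $I$ has a largest signal set. Start from $A^i_0=\varnothing$. Let $O^i_t$ be the event that $h^j\in A^j_t$ for some $j\ne i$, and put
$$A^i_{t+1}=Z^i\cup\{h^i:P(O^i_t\mid h^i)>\eta\},\qquad m_t=\max_{i<I}P(A^i_t).$$
The sets increase, and $H_\theta\cap\{h^i\notin A^i_\infty\text{ for all }i\}$ is $q$-evident. Markov's inequality gives $P(A^I_t)\le\omega+Im_t/\eta$. It follows that
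$$P(O^i_t)\le\omega+2Im_t/\eta,\qquad m_{t+1}\le2I(2\omega+m_t)/\eta^2 .$$
These bounds replace (16).

Whenever $m_t\ge2\omega$, choose $i(t)<I$ attaining the maximum. Apply Lemma 2 to $i(t)$ and the pooled signals of everyone else. Steps 2 and 3 then hold for the marginal of $i(t)$, with the fixed powers of $\eta$ enlarged to absorb factors that depend on $I$. Enlarge the exponent in $M$ accordingly and select rounds as in Step 4. This again gives (19).

At least $\ell/I$ of the selected rounds have the same $i(t)$. Along that subsequence, $m_t$ still grows by a factor of at least $M$ at each step. Step 4 therefore produces a rescaled chain of length at least $\ell/I$ in dimension at most $L-1$. Step 5 applies with constants that depend on $I$. ∎

**Proof of Corollary 1.** Naming $\theta$ is at least as good as waiting exactly when the individual assigns probability at least $q$ to the event that the state is $\theta$ and the other names it. Call a pair of history sets $(T^1,T^2)$ *$\theta$-sustaining* if
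$$\Pr(\theta,\ h^j\in T^j\mid h^i)\ge q\quad\text{for each }i\text{ and all }h^i\in T^i.$$

(i) Unions of $\theta$-sustaining pairs are $\theta$-sustaining, so there is a largest one, $(T^1_\theta,T^2_\theta)$. Since $q>1/2$, the sets $T^i_\theta$ for different states are disjoint. By maximality, naming $\theta$ on $T^i_\theta$ and waiting elsewhere is an equilibrium. The projections of the event $E$ in Theorem 3 form a $\theta$-sustaining pair, which gives the probability bound.

(ii) In any equilibrium, the histories at which $\theta$ is named with positive probability form a $\theta$-sustaining pair. If either set were nonempty, $\{\theta,\ h^1\in T^1,\ h^2\in T^2\}$ would be a nonempty $q$-evident subset of $\mathcal C^q_n(\theta)$. Since $\mathcal C^q_n(\theta)\subseteq\mathcal C^q_n(G_n)$, this contradicts Theorem 2. ∎
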